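\documentclass[12pt, reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\hel}{\operatorname{hel}}
\newcommand{\QQ}{\mathscr{Q}}
\newcommand{\SP}{\mathcal{S}(P)}
\newcommand{\SPc}{\overline{\mathcal{S}}(P)}

\title[Convergence of dynamic probability kinematics]{Dynamic Probability Kinematics Converges for Two Observables but Not for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dynamic probability kinematics (DPK) revises a prior by successive Jeffrey updates driven by the relative frequencies of a discrete observable. Caprio and Gong showed that the updates converge almost surely if the observable has finite mean and the weight $\beta_t$ left on current beliefs tends to zero. We prove that the exact condition is $\sum_t(1-\beta_t)=\infty$, and that convergence persists when the agent alternates between two observables. It holds for every data sequence whose frequencies converge to the true laws, with no moment, entropy or rate assumption. We identify the limit and show that convergence is uniform over compact sets of equivalent priors. For three observables the statement is false, even if $\beta_t=0$ and the prior already gives each observable its true law.
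\end{abstract}

\maketitle

\section{Introduction}\label{intro}
A rule for revising beliefs should lead, as data accumulate, to an opinion that is stable and agrees with the data. In this paper we determine when dynamic probability kinematics (DPK), introduced by Caprio and Gong \cite{cg}, has this property.

In DPK an agent with prior $P$ sees the values of an observable $X$ on draws from an unknown law $Q$. At time $t$ the first $n_t$ values induce a partition of the state space $\Omega$. The agent mixes the current probabilities of its cells with their empirical probabilities, with weights $\beta_t$ and $1-\beta_t$, and extends the result to all events by Jeffrey's rule \cite{jeffrey}.

The main theorem of Caprio and Gong \cite[Theorem 6]{cg} concerns a countable $\Omega$, a positive prior and independent draws. It states that if $\mathbb{E}(X)<\infty$, $\beta_t\to0$ and $(1-\beta_t)/n_t=O(1/n_t)$, then the beliefs converge almost surely, in total variation, to a measure under which $X$ has its true law.

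\subsection{Several observables}
With one observable, the conditional probabilities given $X$ never change, and DPK is a linear averaging scheme for the law of $X$. Partial information, however, often comes as separate frequency tables for several observables, with no record of their joint values. The agent then updates on the tables in turn. Each update disturbs the previous ones, and the dynamics becomes nonlinear.

The usual tool for such dynamics is the relative entropy of the true law with respect to the current beliefs. Here it may be infinite at all times. Moreover, the sampling errors need not be summable, and for an observable with infinitely many values they can vanish arbitrarily slowly.

\subsection{Contribution}
Theorem \ref{main} shows that DPK nevertheless converges for two observables as soon as $\sum_t(1-\beta_t)=\infty$. Taking the second observable constant gives the conclusion of \cite[Theorem 6]{cg} without the moment condition, without independence, on an arbitrary state space, and for weights that may even tend to $1$.

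The result is sharp in two respects. The condition on the weights is necessary (Proposition \ref{converse}), and two observables cannot be replaced by three (Theorem \ref{three}).

\subsection{Structure of the paper}
Section \ref{lit} reviews earlier work and Section \ref{rule} defines the updates. Section \ref{limit} contains the convergence results, which Section \ref{sets} extends to sets of priors. Section \ref{examples} gives two examples, including the one behind Theorem \ref{three}, and Section \ref{concl} lists open questions. All proofs are in Appendix \ref{proofs}.

\section{Related literature}\label{lit}
Caprio and Mukherjee \cite{cm} develop an ergodic theory for the limit of the imprecise version of DPK. Huttegger \cite{huttegger} and Stewart and Nielsen \cite{sn} study when different priors merge under Jeffrey conditioning.

Diaconis and Zabell \cite{dz} relate Jeffrey updates on several partitions to iterative proportional fitting \cite{ds}. In our notation, that procedure has $\beta_t=0$ and uses the true laws in place of frequencies. Csisz\'ar \cite{csiszar} proved that on a finite space it converges to the minimizer of relative entropy. On infinite spaces, convergence for two marginals is proved under regularity or integrability conditions in \cite{ruschendorf,nw,integrable}, and for several marginals under regularity conditions in \cite{se}. These results use exact marginals and have finite minimal entropy. Ghosal, Nutz and Bernton \cite{gnb} give a meaning to the static two-marginal problem when its value is infinite.

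The closest result with sampled marginals is due to Mensch and Peyr\'e \cite{mp}. They prove almost sure convergence of a damped online Sinkhorn algorithm, for a Lipschitz cost on a compact space, under conditions that tie step sizes to batch sizes. Their proof rests on a uniform contraction, which is not available for an arbitrary prior. We know of no earlier convergence theorem on infinite spaces that allows both infinite entropy and errors that vanish arbitrarily slowly.

We borrow several ideas. The entropy inequality of Lemma \ref{descent} is a perturbed form of the one in \cite{csiszar}. Monotonicity of the $\ell^1$ error, the level-set argument for uniqueness and Hall-type conditions are familiar from finite matrix scaling; see \cite{pukelsheim}. Comparison with a fixed positive vector is standard for order-preserving homogeneous maps \cite{ln}. The choice of subsequence in Lemma \ref{return} follows a device of Boyle and Dykstra \cite{bd}. The main new steps are Lemmas \ref{hall} and \ref{persist} and the construction of Section \ref{ex3}.

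\section{Updating on several observables}\label{rule}
Let $(\Omega,\mathcal F)$ be any measurable space, and let $X_1,\dots,X_k$ be measurable maps into countable sets. Let $P$ be the prior, let $Q\ll P$, and call $q_j$ the law of $X_j$ under $Q$. Put
\[
\QQ:=\{R:\ X_j\text{ has law }q_j\text{ under }R,\ j=1,\dots,k\}.
\]
The assumption $Q\ll P$ is automatic for the positive priors of \cite{cg}. Some such assumption is needed, since Jeffrey updates never charge a $P$-null set.

For each $j$ the agent receives a sequence of values of $X_j$, all of positive prior probability. Let $\hat q_{j,n}$ be the relative frequencies of the first $n$ of them. We call the data \emph{regular} if $\hat q_{j,n}(x)\to q_j(x)$ for all $j$ and $x$. This holds almost surely if the $j$th sequence is i.i.d., or stationary and ergodic, with marginal $q_j$, whatever the dependence between the sequences.

Fix integers $1\le n_1<n_2<\cdots$ and weights $\beta_t\in[0,1]$. The partition $\mathcal E_{t,j}$ consists of the sets $\{X_j=x\}$, for $x$ among the first $n_t$ values of $X_j$, and of one remainder cell. Following \cite{cg}, the empirical probability $P^{emp}_{t,j}$ gives each observed cell its count divided by $n_t+1$, and gives the remainder $1/(n_t+1)$. If the remainder is $P$-null, it is discarded and the counts are divided by $n_t$.

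Let $P_0=P$. Round $t$ takes $P_{t-1}$ to $P_t$ by applying, for $j=1,\dots,k$ in turn, the update
\begin{equation}\label{update}
R\ \longmapsto\ \sum_{E\in\mathcal E_{t,j}}R(\cdot\mid E)\left[\beta_tR(E)+(1-\beta_t)P^{emp}_{t,j}(E)\right].
\end{equation}
For $k=1$ this is the rule of \cite{cg}.

\section{The limit of subsequent updates}\label{limit}
Let $\SP$ be the set of probability measures $e^{\varphi}P$ with $\varphi=\sum_j\varphi_j(X_j)$ and each $\varphi_j$ bounded. Let $\SPc$ be its closure in the total variation distance $d_{TV}$. We write $\KL$ for relative entropy.

\begin{theorem}\label{main}
Let $k\le2$. Then $\QQ\cap\SPc$ has exactly one element $P^\star$. If
\begin{equation}\label{div}
\sum_{t\ge1}(1-\beta_t)=\infty,
\end{equation}
then $d_{TV}(P_t,P^\star)\to0$ for all regular data and all $(n_t)$. If $\KL(\cdot\,\|P)$ is finite somewhere on $\QQ$, then $P^\star$ is its unique minimizer on $\QQ$.
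\end{theorem}

For $k=1$ the limit is $P^\star=\sum_xq_1(x)P(\cdot\mid X_1=x)$. In general it depends neither on the weights, nor on the batch sizes, nor on the particular data. Since the statement is pathwise, $\beta_t$ and $n_t$ may be chosen after looking at the data.

The central step of the proof shows that a pair of values of positive $Q$-probability keeps a probability bounded away from zero. Once this is known, errors of any size are corrected within a bounded time, and their summability plays no role.

\begin{remark}
In \cite[Remark 10]{cg} the weights $\beta_t=(\mathscr K+n_{t-1})/(\mathscr K+n_t)$ are proposed, where $\mathscr K>0$ is a prior sample size and $n_0=0$. For $n_t=t$ they tend to $1$, so \cite[Theorem 6]{cg} does not cover them. They always satisfy \eqref{div}, because they are positive and $\beta_1\cdots\beta_t=\mathscr K/(\mathscr K+n_t)\to0$.
\end{remark}

We speak of \emph{common draws} when the data are $X_j(\omega_1),X_j(\omega_2),\dots$ with $\omega_i$ i.i.d.\ from $Q$. Condition \eqref{div} is necessary already in this case.

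\begin{proposition}\label{converse}
Suppose that \eqref{div} fails. Then $P_t$ converges, for any $k$ and any data, to some $P_\infty$. For common draws the following hold.
\begin{enumerate}
\item[(i)] Let $Q,Q'\ll P$ be not mutually singular and give different laws to some $X_j$. Then for at least one of them, $P_\infty$ lies outside the corresponding set $\QQ$ with positive probability.
\item[(ii)] If $k=1$, $q_1$ is not a point mass and $\beta_t<1$ for some $t\ge2$, then $P_\infty\notin\QQ$ with positive probability.
\end{enumerate}
\end{proposition}

The restriction on $k$ is necessary too.

\begin{theorem}\label{three}
There are a countable $\Omega$, three bounded observables, a law $Q$, a positive prior $P\in\QQ$ and a deterministic sequence $(n_t)$ with the following property. For common draws and $\beta_t\equiv0$, there is an event $H$ such that almost surely
\[
\liminf_tP_t(H)=0\qquad\text{and}\qquad\limsup_tP_t(H)\ge\tfrac1{12}.
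\]
\end{theorem}

Each of the three observables, taken alone, meets all the hypotheses of \cite[Theorem 6]{cg}. The failure requires infinitely many values.

\begin{proposition}\label{finite}
If every $q_j$ has finite support, Theorem \ref{main} holds for every $k$.
\end{proposition}

\section{Updating sets of priors}\label{sets}
In the imprecise version of DPK, each prior in a set $\mathcal P$ is updated on the same data, and beliefs are represented by the convex hull of the updates. Convergence of these hulls is obtained in \cite[Proposition 13]{cg} for one observable and finitely many priors. Below, every prior is assumed to dominate $Q$ and to give the observed values positive probability.

\begin{proposition}\label{credal}
Assume \eqref{div} and let the data be regular. Suppose that either $k=1$, or $k=2$ and $\mathcal P$ is a $d_{TV}$-compact set of mutually absolutely continuous priors. Then
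\[
\sup_{P\in\mathcal P}d_{TV}(P_t,P^\star)\to0 .
\]
Hence $\operatorname{Conv}\{P_t:P\in\mathcal P\}$ converges to $\operatorname{Conv}\{P^\star:P\in\mathcal P\}$ in the Hausdorff distance.
\end{proposition}

\section{Two examples}\label{examples}
\subsection{Two staggered tables}
Let $\Omega=\{1,2,\dots\}$, $X_1(\omega)=\lceil\omega/2\rceil$ and $X_2(\omega)=\lfloor\omega/2\rfloor$. The laws $q_1$ and $q_2$ together determine $Q(1)$ and all the sums $Q(\omega)+Q(\omega+1)$, so $\QQ=\{Q\}$. By Theorem \ref{main}, under \eqref{div} every positive prior learns every $Q$ from the two tables. This includes $P(\omega)=2^{-\omega}$ and $Q(\omega)=1/(\omega(\omega+1))$, for which $\KL(Q\|P_t)=\infty$ at all times.

\subsection{Three tables}\label{ex3}
Let
\[
\Omega=\{(i,c,l):\ i\ge0,\ 1\le c\le2^{17i},\ l\in\mathbb Z/6\mathbb Z\}.
\]
Let $H_{i,l}$ be the set of points with given $i$ and $l$. The prior $P$ gives $H_{i,l}$ mass $2^{-i}/12$, spread uniformly. The law $Q$ equals $2P$ where $l$ is even, and $0$ where $l$ is odd.

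We define the observables by their level sets, which can be labelled by numbers in $[0,1]$.
\begin{itemize}
\item Those of $X_1$ are $\{(i,c,l),(i,c,l+1)\}$ with $l$ even.
\item Those of $X_2$ are $\{(i,c,l),(i,c,l+1)\}$ with $l$ odd.
\item Those of $X_3$ are $H_{0,2}\cup H_{0,3}\cup H_{0,4}\cup H_{0,5}$ and, for $i\ge0$,
\[
H_{i,0}\cup H_{i+1,3}\cup H_{i+1,5},\qquad H_{i,1}\cup H_{i+1,2}\cup H_{i+1,4}.
\]
\end{itemize}
Every level set has the same $P$-mass on even and on odd $l$, so $P\in\QQ$. The true laws thus cannot tell $P$ from $Q$. The tables of a finite sample can, because for large $i$ no two draws share $(i,c)$, and $X_3$ carries this information down to $i=0$.

Many rounds with few new data therefore remove the mass of $H=H_{0,1}$, whereas rounds after a very large batch restore it. Alternating the two regimes proves Theorem \ref{three}.

\section{Conclusion}\label{concl}
For one or two discrete observables, convergence of the frequencies and condition \eqref{div} are all that DPK needs. For three they do not suffice. We have not obtained a rate for two observables, and we do not know whether Theorem \ref{three} can be realized with $n_t=t$. Continuous observables are also outside our scope, since their level sets are null and \eqref{update} would have to be modified.

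\appendix
\section{Proofs}\label{proofs}
Update \eqref{update} multiplies $R$ by a function of $X_j$ with finitely many values, all at least $1/(n_t+1)$. Hence $P_t\in\SP$, and the conditional law given $(X_1,\dots,X_k)$ never changes. We may therefore replace $\Omega$ by the countable set of values of $(X_1,\dots,X_k)$ of positive prior probability. This preserves distances and $\KL(\cdot\,\|P)$ on $\SPc$, and can only decrease $\KL(R\|P)$ for other $R$.

Write $R^j$ for the law of $X_j$ under $R$, $R[f]$ for expectation, and $\|\cdot\|$ for the $\ell^1$ norm. Put
\[
\alpha_t=1-\beta_t,\qquad\tau_t=\sum_{s\le t}\alpha_s,\qquad e_G(R)=\sum_j\|R^j-G^j\|,\qquad e=e_Q .
\]
Let $\mu_{t,j}$ be the law on the values of $X_j$ obtained from $P^{emp}_{t,j}$ by spreading the mass of the remainder in proportion to $R^j$. Then \eqref{update} maps $R$ to
\[
R'=\big(\beta_t+\alpha_t\,\mu_{t,j}(X_j)/R^j(X_j)\big)R,
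\]
so that
\begin{equation}\label{step}
(R')^j=\beta_tR^j+\alpha_t\mu_{t,j},\qquad\|R'-R\|=\alpha_t\|\mu_{t,j}-R^j\|.
\end{equation}
Moreover,
\begin{equation}\label{evid}
\mu_{t,j}\ge\frac{n_t}{n_t+1}\,\hat q_{j,n_t},\qquad\|\mu_{t,j}-q_j\|\le\|\hat q_{j,n_t}-q_j\|+\frac2{n_t+1}.
\end{equation}
For regular data the last bound tends to $0$ by Scheff\'e's lemma.

\begin{lemma}\label{descent}
Let $G$ be a finitely supported probability and $0<\eta\le1$. If $G^j\le(1+\eta)\mu_{t,j}$ for all $j$, then
\[
\KL(G\|P_t)\le\KL(G\|P_{t-1})-\frac{\alpha_t}{4k^3}\,e_G(P_{t-1})^2+3k\eta\,\alpha_t .
\]
\end{lemma}

\begin{proof}
Let $R$ be the measure just before step $j$, and let $d_j=\|R^j-G^j\|$. By concavity of the logarithm and Pinsker's inequality, the step lowers $\KL(G\|\cdot)$ by at least
\[
\alpha_t\sum_xG^j(x)\log\frac{\mu_{t,j}(x)}{R^j(x)}\ge\alpha_t\Big(\frac{d_j^2}2-\eta\Big).
\]
Since $\|G^j-\mu_{t,j}\|\le2\eta$, it moves $R$ by at most $d_j+2\eta$. Thus $e_G(P_{t-1})\le k(\sum_jd_j+2k\eta)$, which gives $\frac12\sum_jd_j^2\ge e_G(P_{t-1})^2/(4k^3)-2k\eta^2$. Now sum over $j$.
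\end{proof}

\begin{proof}[Proof of Proposition \ref{finite}]
All elements of $\QQ$ live on one finite set. For $S=e^\varphi P\in\SP$, the difference $\KL(R\|P)-\KL(R\|S)=Q[\varphi]$ is the same for all $R\in\QQ$. So for $R,R'\in\QQ$,
\[
\KL(R\|P)\le\KL(R'\|P)+\KL(R\|S).
\]
If $R\in\QQ\cap\SPc$, we can let $S\to R$. It follows that $R$ is the minimizer $P^\star$ of $\KL(\cdot\,\|P)$ on $\QQ$, which is unique by strict convexity.

A sequence $S_n\in\SP$ with $e(S_n)\to0$ is tight, and its limit points lie in $\QQ\cap\SPc$. Hence $S_n\to P^\star$ and $\KL(P^\star\|S_n)\to0$. So for each $\delta>0$ there is $c>0$ such that, on $\SP$, $\KL(P^\star\|S)\ge\delta$ implies $e(S)\ge c$.

For large $t$, Lemma \ref{descent} applies with $G=P^\star$ and $\eta$ as small as we wish. Then $\KL(P^\star\|P_t)$ falls by at least $\alpha_tc^2/(8k^3)$ in any round that starts at or above $\delta$, and rises by at most $\delta$ in any round. As $\tau_t\to\infty$, its upper limit is at most $2\delta$. Therefore $P_t\to P^\star$. Since regular data exist, $P^\star\in\SPc$.
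\end{proof}

In the next four lemmas $k=2$. We write $K(x,y)=P(X_1=x,X_2=y)$, $\mu=q_1$, $\nu=q_2$, $\mu_t=\mu_{t,1}$ and $\nu_t=\mu_{t,2}$. Then $P_t(x,y)=K(x,y)a_t(x)b_t(y)$, where $a_0=b_0=1$ and, in matrix notation,
\begin{equation}\label{ab}
a_t=\beta_ta_{t-1}+\alpha_t\frac{\mu_t}{Kb_{t-1}},\qquad b_t=\beta_tb_{t-1}+\alpha_t\frac{\nu_t}{K^\top a_t}.
\end{equation}

\begin{lemma}\label{two}
\begin{enumerate}
\item[(i)] $e(P_t)\le e(P_{t-1})+2\alpha_t(\|\mu_t-\mu\|+\|\nu_t-\nu\|)$.
\item[(ii)] If $R,R'\in\SPc$, then $|R(x,y)-R'(x,y)|\le e(R)+e(R')$ for all $(x,y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $d=\|R^1-\mu\|$ and $\delta=\|\mu_t-\mu\|$. By \eqref{step}, the first step leaves an error of at most $\beta_td+\alpha_t\delta$ in the first marginal, and adds at most $\alpha_t(d+\delta)$ to the error in the second. The second step is symmetric.

(ii) By continuity we may take $R,R'\in\SP$, so that $R'=e^{f(x)-g(y)}R$. Let $z=R'-R$, and suppose that $z(x_0,y_0)>0$. Put $U=\{f\ge f(x_0)\}$ and $V=\{g\ge f(x_0)\}$. Then $z\ge0$ on $U\times V^c$, which contains $(x_0,y_0)$, and $z\le0$ on $U^c\times V$. Hence
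\[
z(x_0,y_0)\le z(U\times V^c)-z(U^c\times V)=z^1(U)-z^2(V)\le e(R)+e(R').
\]
If $z(x_0,y_0)<0$, exchange $R$ and $R'$.
\end{proof}

Fix $(x_0,y_0)$ with $Q(x_0,y_0)>0$. For a set $F$ of values of $X_2$, and for $D\subset F$, let
\[
\Gamma(F)=\{x:K(x,y)>0\text{ for some }y\in F\},\qquad I_F(D)=\Gamma(F)\setminus\Gamma(F\setminus D).
\]
Thus $x\in I_F(D)$ if $x$ has neighbours in $F$ and all of them lie in $D$.

\begin{lemma}\label{hall}
For every small enough $\lambda>0$ there is a finite set $F\subset\{\nu>0\}$ containing $y_0$ such that, for all $D\subset F$,
\[
\mu(I_F(D))\le(1+\lambda/10)\,\nu(D),\qquad\mu(I_F(D)\setminus\{x_0\})\le(1-\lambda)\,\nu(D).
\]
\end{lemma}

\begin{proof}
Let $\xi(F)=\mu(\Gamma(F))-\nu(F)$. Since $Q\ll P$, we have $\xi(F)=Q(\Gamma(F)\times F^c)\ge0$. Call a finite set $F\subset\{\nu>0\}$ admissible if $x_0\in\Gamma(F)$, and put
\[
\phi(\lambda)=\inf\{\xi(F)/\lambda+\nu(F):F\text{ admissible}\}.
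\]
Letting $F$ increase to $\{\nu>0\}$ shows that $\phi\le1$. As $\phi$ is monotone, it has a finite limit as $\lambda\downarrow0$.

Choose an admissible $F$ with $\xi(F)/\lambda+\nu(F)\le\phi(\lambda)+\lambda$. Passing to a subset, we may assume that no admissible subset of $F$ has a smaller value. Testing $\phi(2\lambda)$ on $F$ gives
\[
\xi(F)/\lambda\le2\big(\phi(\lambda)-\phi(2\lambda)+\lambda\big)\longrightarrow0\qquad(\lambda\downarrow0).
\]
So for small $\lambda$ we have $\xi(F)\le\lambda\nu(y_0)/10$, $\xi(F)<Q(x_0,y_0)$ and $2\lambda\le\mu(x_0)$. The second inequality forces $y_0\in F$.

For $D\subset F$,
\[
\mu(I_F(D))=\nu(D)+\xi(F)-\xi(F\setminus D).
\]
If $F\setminus D$ is admissible, this is at most $(1-\lambda)\nu(D)$ by the choice of $F$, and both claims hold. Otherwise $x_0\in I_F(D)$ and $y_0\in D$. Then $\mu(I_F(D))\le\nu(D)+\xi(F)\le(1+\lambda/10)\nu(D)$, and removing $x_0$ lowers the left side by at least $2\lambda$.
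\end{proof}

\begin{lemma}\label{weights}
Let $F$ be finite, $Z\subset\Gamma(F)$ and $\rho>0$. Suppose that $\mu(I_F(D)\cap Z)<\rho\,\nu(D)$ for all nonempty $D\subset F$. Then there is a function $h$, positive on $F$ and zero elsewhere, such that
\begin{equation}\label{load}
\sum_{x\in Z}\mu(x)\frac{K(x,y)h(y)}{(Kh)(x)}\le\rho\,\nu(y),\qquad y\in F.
\end{equation}
\end{lemma}

\begin{proof}
For $w\in[0,\infty)^F$ let $h_w=e^{-w}$ on $F$ and $h_w=0$ elsewhere. Put
\[
\Psi(w)=-\sum_{x\in Z}\mu(x)\log\frac{(Kh_w)(x)}{(Kh_0)(x)}-\rho\sum_{y\in F}\nu(y)w(y).
\]
This function is concave and, by dominated convergence, continuously differentiable. Its partial derivative in $w(y)$ is the left side of \eqref{load} minus the right side, for $h=h_w$. For $w\ne0$, as $s\to\infty$,
\begin{align*}
\frac{\Psi(sw)}s&\to\sum_{x\in Z}\mu(x)\min_{y\in F:\,K(x,y)>0}w(y)-\rho\sum_{y\in F}\nu(y)w(y)\\
&=\int_0^\infty\Big[\mu\big(I_F(\{w>r\})\cap Z\big)-\rho\,\nu(\{w>r\})\Big]dr<0.
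\end{align*}
The closed convex set $\{\Psi\ge0\}$ thus contains $0$ but no ray from $0$, so it is compact. Hence $\Psi$ has a maximizer, at which all partial derivatives are nonpositive.
\end{proof}

\begin{lemma}\label{persist}
Assume \eqref{div} and let the data be regular. Then $\inf_tP_t(x_0,y_0)>0$.
\end{lemma}

\begin{proof}
Fix $\lambda\in(0,1)$ small enough for Lemma \ref{hall} and for its version with the observables exchanged. We obtain finite sets $F\ni y_0$ and $F'\ni x_0$. Put
\[
u_t=\max_{y\in F}1/b_t(y),\qquad v_t=\max_{x\in F'}1/a_t(x).
\]
Since $P_t(x_0,y_0)\ge K(x_0,y_0)/(u_tv_t)$, it is enough to bound $u_tv_t$.

\emph{Step 1.} We claim that there are $t_0$, $C$ and $\varepsilon>0$ such that, for $t\ge s\ge t_0$,
\begin{align}
u_t&\le Ce^{\lambda(\tau_t-\tau_s)/8}u_s,\label{slow}\\
u_t&\le Ce^{-\lambda(\tau_t-\tau_s)/2}u_s\quad\text{if}\quad\max_{s\le i\le t}a_i(x_0)\le\varepsilon\min_{s\le i\le t}u_i.\label{fast}
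\end{align}
For \eqref{slow}, take $Z=\Gamma(F)$ and $r=\sqrt{1+\lambda/8}$. For \eqref{fast}, take $Z=\Gamma(F)\setminus\{x_0\}$ and $r=1-\lambda/2$. In both cases Lemma \ref{hall} lets us apply Lemma \ref{weights} with some $\rho<r^2$. Let $h$ be the resulting function, and fix $r_1\in(\sqrt\rho,r)$.

For the current pair $(a,b)$, at any stage of the iteration, define
\[
A=\max_{y\in F}\frac{h(y)}{r_1\nu(y)}\sum_{x\in Z}K(x,y)a(x),\qquad B=\max_{y\in F}\frac{h(y)}{b(y)},\qquad U=\max(A,B).
\]
The number $b(y)(K^\top a)(y)$ is a probability, so $A\le B/(r_1\min_F\nu)$. Hence $U$ lies within constant factors of $\max_F1/b$.

An update of $a$ leaves $B$ unchanged. Since $Kb\ge Kh/B$, by \eqref{ab} and \eqref{load} it replaces $A$ by at most
\[
\beta_tA+\alpha_tB\max_{y\in F}\frac{\rho\,\nu(y)+\|\mu_t-\mu\|}{r_1\nu(y)}.
\]
For large $t$ this is at most $\beta_tA+\alpha_trU$.

An update of $b$ leaves $A$ unchanged. By convexity, the new value of $1/b$ is at most $\beta_t/b+\alpha_tK^\top a/\nu_t$. So $B$ is replaced by at most
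\[
\beta_tB+\alpha_t\max_{y\in F}\frac{r_1\nu(y)A+h(y)a(x_0)\mathbb I(x_0\notin Z)}{\nu_t(y)}.
\]
For large $t$ this is at most $\beta_tB+\alpha_trU$. When $x_0\notin Z$, we use here the condition in \eqref{fast} with $\varepsilon$ small.

Consider a full round, with the two updates in either order. If $r<1$, then $U$ never increases during the round, so the round multiplies it by at most $\beta_t+\alpha_tr=1-\alpha_t\lambda/2$. If $r>1$, the first update multiplies $U$ by at most $r$, so the round multiplies it by at most $\beta_t+\alpha_tr^2=1+\alpha_t\lambda/8$. This proves the claim.

Since the order was immaterial, \eqref{slow} and \eqref{fast} also hold with $v$ in place of $u$ and $b_i(y_0)$ in place of $a_i(x_0)$. We use common constants, and enlarge $t_0$ so that $\mu_t(x_0)\ge\mu(x_0)/2$ and $\nu_t(y_0)\ge\nu(y_0)/2$ for $t\ge t_0$.

\emph{Step 2.} Choose $L\ge1$ with $C^2e^{-3\lambda L/8}\le1$. Split the times after $t_0$ into consecutive windows $[s,t]$ with $L\le\tau_t-\tau_s\le L+1$. If the condition in \eqref{fast} holds on a window for $u$ or for $v$, apply \eqref{fast} to that factor and \eqref{slow} to the other. This gives $u_tv_t\le u_sv_s$.

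Suppose instead that both conditions fail. Then $u_{i'}<a_i(x_0)/\varepsilon$ for some $i,i'\in[s,t]$. Round $m$ multiplies $a(x_0)$ by at least $\beta_m+\alpha_m\mu_m(x_0)\ge(\mu(x_0)/2)^{\alpha_m}$. Together with \eqref{slow} on $[i',t]$, this yields
\[
u_t\le\varepsilon^{-1}Ce^{\lambda(L+1)/8}\big(2/\mu(x_0)\big)^{L+1}a_t(x_0).
\]
Likewise $v_t$ is at most a constant times $b_t(y_0)$. Since $K(x_0,y_0)a_t(x_0)b_t(y_0)\le1$, we get $u_tv_t\le C'$, with $C'$ independent of the window.

Thus $u_tv_t\le\max(u_sv_s,C')$ on every window. So $u_tv_t$ is bounded at the endpoints of the windows, and by \eqref{slow} it is bounded in between.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
An update on a constant observable does nothing, so we may take $k=2$. Assume \eqref{div} and let the data be regular. We first show that $e(P_t)\to0$.

Fix $\eta\in(0,1)$ and a finite set $\Omega_0$ with $Q(\Omega_0)>1/(1+\eta)$. Let $G=Q(\cdot\mid\Omega_0)$. Then $e\le e_G+4\eta$, and the hypothesis of Lemma \ref{descent} holds for all large $t$. By Lemma \ref{persist},
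\[
M:=\sup_t\KL(G\|P_t)<\infty.
\]
Let $L=\max(1,M/\eta)$. For large $t$ choose $s$ with $L\le\tau_t-\tau_s\le L+1$, and note that $s\to\infty$ with $t$. Lemma \ref{descent} gives
\[
\sum_{i=s+1}^t\alpha_i\,e_G(P_{i-1})^2\le32\big(M+6\eta(L+1)\big)\le416\,\eta L .
\]
So $e_G(P_i)\le21\sqrt\eta$ for some $i\in[s,t)$. By Lemma \ref{two}(i),
\[
e(P_t)\le21\sqrt\eta+4\eta+2(L+1)\sup_{m>s}\big(\|\mu_m-\mu\|+\|\nu_m-\nu\|\big).
\]
Letting $t\to\infty$ and then $\eta\to0$ proves that $e(P_t)\to0$.

By Lemma \ref{two}(ii), $(P_t)$ is pointwise Cauchy. It is tight because its marginals converge. So it converges in total variation to some $P^\star\in\QQ\cap\SPc$. Since regular data exist, this intersection is always nonempty, and by Lemma \ref{two}(ii) it has only one element.

Finally, let $R\in\QQ$ have $\KL(R\|P)<\infty$. Let $R_m$ be $R$ conditioned on finite sets increasing to $\Omega$, so that $R_m\to R$ and $\KL(R_m\|P)\to\KL(R\|P)$. Proposition \ref{finite}, with $R_m$ in place of $Q$, gives $S_m\in\SPc$ with the marginals of $R_m$ and with $\KL(S_m\|P)\le\KL(R_m\|P)$. By Lemma \ref{two}(ii), $S_m\to P^\star$. Lower semicontinuity yields $\KL(P^\star\|P)\le\KL(R\|P)$. The minimizer is unique by strict convexity.
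\end{proof}

\begin{proof}[Proof of Proposition \ref{converse}]
By \eqref{step}, $d_{TV}(P_t,P_{t-1})\le k\alpha_t$. So $P_\infty$ exists, and $d_{TV}(P_T,P_\infty)\le k\sum_{t>T}\alpha_t$ for all data.

(i) The sets $\QQ$ and $\QQ'$ attached to $Q$ and $Q'$ are at some distance $d>0$. Suppose that the claim fails. Then for large $T$ the measure $P_T$ is within $d/3$ of $\QQ$ almost surely under $Q^{\otimes n_T}$, and within $d/3$ of $\QQ'$ almost surely under $(Q')^{\otimes n_T}$. This is impossible, because the two products are not mutually singular.

(ii) Here $P_t=\beta_tP_{t-1}+\alpha_t\mu_{t,1}$. So $P_\infty=w_0P+\sum_{s\ge1}w_s\mu_{s,1}$, with $w_0=\prod_t\beta_t$ and $w_s=\alpha_s\prod_{t>s}\beta_t$. Only finitely many $\beta_t$ vanish, so the hypothesis gives $w_s>0$ for some $s\ge2$.

Take $x\ne x'$ in the support of $q_1$. If all data equal $x$, then $\mu_{s,1}(x)=n_s/(n_s+1)$ for every $s$. If all equal $x'$, then $\mu_{s,1}(x)\le1/(n_s+1)$. Since $n_s\ge2$ for $s\ge2$, the two limits give $x$ different masses, and one of them lies outside the closed set $\QQ$. The same is then true of all data that agree with that constant sequence for long enough, and this event has positive probability.
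\end{proof}

\begin{proof}[Proof of Proposition \ref{credal}]
The bounds in \eqref{evid} do not depend on the prior. For $k=1$ the claim follows from
\[
\|P_t-P^\star\|\le\beta_t\|P_{t-1}-P^\star\|+\alpha_t\|\mu_{t,1}-q_1\|.
\]

Let $k=2$. The sets $F,F'$ in Lemma \ref{persist} depend only on $Q$ and on the support of $K$, which is common to all priors. For fixed $h$, the left side of \eqref{load} is continuous in $P\in\mathcal P$ by dominated convergence. So, after a slight increase of $\rho$, the same functions $h$ serve on a neighbourhood of any given prior. The constants $t_0,C,\varepsilon,L,C'$ can then be taken uniform on a neighbourhood, and $u_tv_t\le\prod_{s\le t_0}(n_s+1)^2$ for $t\le t_0$.

By compactness, Lemma \ref{persist} holds uniformly on $\mathcal P$. Hence $M$ in the proof of Theorem \ref{main} is uniform, and $e(P_t)\to0$ uniformly. For finite sets $F_1,F_2$ of values, Lemma \ref{two}(ii) gives
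\[
d_{TV}(P_t,P^\star)=\sum_\omega\big(P^\star(\omega)-P_t(\omega)\big)^+\le\#F_1\,\#F_2\,e(P_t)+q_1(F_1^c)+q_2(F_2^c).
\]
This proves uniform convergence. The statement on convex hulls follows from convexity of the norm.
\end{proof}

For Theorem \ref{three} we need an auxiliary fact about updates that use the marginals of $P$ itself.

\begin{lemma}\label{return}
Let $k=3$ and $R_0\in\SP$. Let $R_s=\big(P^j(X_j)/R_{s-1}^j(X_j)\big)R_{s-1}$, where $j\equiv s\pmod3$. Then $\liminf_t\|R_{3t}-P\|=0$.
\end{lemma}

\begin{proof}
Write $\hel(R,R')^2=\sum(\sqrt R-\sqrt{R'})^2$. Let $\Delta_s=\log(R_s/R_{s-1})$, a bounded function of $X_j$, and let $\kappa_s=P[\Delta_s]\ge0$. Since $\kappa_s=\KL(P\|R_{s-1})-\KL(P\|R_s)$, we have $\sum_s\kappa_s<\infty$.

Split $\Delta_s=g_s+g'_s$, where $g_s=2(1-e^{-\Delta_s/2})$ and $g'_s\ge0$. Direct computation gives
\[
\tfrac14P[g_s^2]=P[g_s]=\hel(R_s,R_{s-1})^2\le\kappa_s,\qquad P[g'_s]\le\kappa_s .
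\]
For $s\ge3$, each marginal of $P$ is matched by one of $R_s,R_{s-1},R_{s-2}$. Hence $\theta_s:=\max_j\hel(R_s^j,P^j)\le\sqrt{\kappa_s}+\sqrt{\kappa_{s-1}}$. So $\sum_s\theta_s^2<\infty$, and we restrict $s$ to a subsequence along which $s\theta_s^2\to0$.

We have $\log(R_s/P)=f_1+f_2+f_3$, where $f_j$ is a function of $X_j$ and
\[
|f_j|\le\sum_{i\le s}|g_i|+W,\qquad W=\text{const}+\sum_{i\ge1}g'_i\in L^1(P).
\]
The first sum has $L^2(P)$ norm at most $2\sum_{i\le s}\sqrt{\kappa_i}=o(\sqrt s)$. Also $P[\min(W,s)^2]=o(s)$ by dominated convergence. Let $\bar f_j$ be $f_j$ truncated to $[-s,s]$. Then
\[
P[\bar f_j^2]=o(s),\qquad R_s[\bar f_j^2]\le2P[\bar f_j^2]+2s^2\theta_s^2=o(s).
\]
By the Cauchy--Schwarz inequality, $|R_s[\bar f_j]-P[\bar f_j]|\le\theta_s\,o(\sqrt s)\to0$.

By Markov's inequality, the set $Y$ where some $|f_j|$ exceeds $s$ has $(P+R_s)(Y)=o(1/s)$. So $Y$ contributes $o(1)$ to these differences, and
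\[
\sum_{\omega\notin Y}\big(R_s(\omega)-P(\omega)\big)\log\frac{R_s(\omega)}{P(\omega)}\to0 .
\]
Each term is at least $(\sqrt{R_s(\omega)}-\sqrt{P(\omega)})^2$, so $R_s\to P$ along the subsequence. Since $\hel(R_s,R_{s-1})\to0$, we may round $s$ to a multiple of $3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{three}]
We use the construction of Section \ref{ex3}, with $H=H_{0,1}$, so that $P(H)=1/12$. Suppose that $n_1,\dots,n_S$ have been chosen, and let $\varepsilon>0$. We describe two finite deterministic extensions of this sequence.

\emph{Restoring the mass of $H$.} Apply Lemma \ref{return} with $R_0=P_S$. There is $T$ such that, with probability greater than $1-\varepsilon$, we have $R_{3i}(H)>1/12-\varepsilon$ for some $1\le i\le T$. Put $n_{S+i}=N+i$ for $1\le i\le T$.

As $N\to\infty$, almost surely every level set is eventually observed, and its frequency tends to its $P$-mass. By induction over the $3T$ steps and Scheff\'e's lemma, $P_{S+i}\to R_{3i}$ almost surely. So for large $N$, with probability at least $1-\varepsilon$, some $t\in(S,S+T]$ has $P_t(H)>1/12-\varepsilon$.

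\emph{Removing the mass of $H$.} For a large $m$, let $T=2^{4m}$ and $N=T^2$. Put $n_{S+i}=N+i-1$ for $1\le i\le T$. Let $G$ be the empirical measure of $\omega_1,\dots,\omega_N$ on $\Omega$, and let $V=\KL(G\|P_S)$.

We have $P_S\ge\prod_{s\le S}(n_s+1)^{-3}P$ and $Q[\log(1/P)]<\infty$. So $\mathbb EV$ is bounded independently of $m$, and $V\le2^m$ with probability tending to $1$. By \eqref{evid}, Lemma \ref{descent} applies in all $T$ rounds with $\eta=T/N=1/T$. Summing over them, we find $t\in[S,S+T)$ with
\begin{equation}\label{small}
\delta:=e_G(P_t)\le\sqrt{108(V+9)}\;2^{-2m}.
\end{equation}

Let $z_{i,l}=(P_t-G)(H_{i,l})$. On any union of level sets of one observable, $P_t$ and $G$ differ by at most $\delta$. The first two observables give $|z_{i,l}+z_{i,l+1}|\le\delta$, and hence $|z_{i,l}-z_{i,l+2}|\le2\delta$. The third gives $|z_{i,0}+z_{i+1,3}+z_{i+1,5}|\le\delta$. Together these imply
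\begin{equation}\label{double}
|z_{i,1}-2z_{i+1,1}|\le6\delta .
\end{equation}

With probability at least $1-N^22^{-17m}=1-2^{-m}$, no two of the $N$ draws with $i=m$ share the same $c$. In that case, for each $c$, one of $(m,c,0)$ and $(m,c,2)$ has not been drawn. Points with odd $l$ are never drawn. So $(m,c,1)$ lies in a $G$-null level set of $X_1$ or of $X_2$, and therefore $z_{m,1}\le2\delta$. Iterating \eqref{double}, we get
\[
P_t(H)=z_{0,1}\le8\cdot2^m\delta .
\]
By \eqref{small}, this is $O(2^{-m/2})$ when $V\le2^m$. So for large $m$, with probability at least $1-\varepsilon$, some $t\in[S,S+T)$ has $P_t(H)<\varepsilon$.

Alternate the two extensions, using $\varepsilon=2^{-i}$ at the $i$th stage. The Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bd} J.~P. Boyle and R.~L. Dykstra. A method for finding projections onto the intersection of convex sets in Hilbert spaces. In \emph{Advances in Order Restricted Statistical Inference}, pages 28--47. Springer, 1986.

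\bibitem{cg} M.~Caprio and R.~Gong. Dynamic precise and imprecise probability kinematics. \emph{Proceedings of Machine Learning Research}, 215:72--83, 2023. Numbering refers to arXiv:2110.04382.

\bibitem{cm} M.~Caprio and S.~Mukherjee. Ergodic theorems for dynamic imprecise probability kinematics. \emph{International Journal of Approximate Reasoning}, 152:325--343, 2023.

\bibitem{csiszar} I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{The Annals of Probability}, 3:146--158, 1975.

\bibitem{ds} W.~E. Deming and F.~F. Stephan. On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. \emph{The Annals of Mathematical Statistics}, 11:427--444, 1940.

\bibitem{dz} P.~Diaconis and S.~L. Zabell. Updating subjective probability. \emph{Journal of the American Statistical Association}, 77:822--830, 1982.

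\bibitem{integrable} \emph{Entropy optimal transport with integrable costs: duality and convergence of the Sinkhorn algorithm}. Preprint, arXiv:2612.50181.

\bibitem{gnb} P.~Ghosal, M.~Nutz, and E.~Bernton. Stability of entropic optimal transport and Schr\"odinger bridges. \emph{Journal of Functional Analysis}, 283, 2022.

\bibitem{huttegger} S.~M. Huttegger. Merging of opinions and probability kinematics. \emph{The Review of Symbolic Logic}, 8:611--648, 2015.

\bibitem{jeffrey} R.~C. Jeffrey. \emph{The Logic of Decision}. McGraw-Hill, 1965.

\bibitem{ln} B.~Lemmens and R.~Nussbaum. \emph{Nonlinear Perron--Frobenius Theory}. Cambridge University Press, 2012.

\bibitem{mp} A.~Mensch and G.~Peyr\'e. Online Sinkhorn: optimal transport distances from sample streams. In \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:2003.01415.

\bibitem{nw} M.~Nutz and J.~Wiesel. Stability of Schr\"odinger potentials and convergence of Sinkhorn's algorithm. \emph{The Annals of Probability}, 51:699--722, 2023.

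\bibitem{pukelsheim} F.~Pukelsheim. Biproportional scaling of matrices and the iterative proportional fitting procedure. \emph{Annals of Operations Research}, 215:269--283, 2014.

\bibitem{ruschendorf} L.~R\"uschendorf. Convergence of the iterative proportional fitting procedure. \emph{The Annals of Statistics}, 23:1160--1174, 1995.

\bibitem{se} H.~Shi and D.~Estep. An iterative procedure for statistical calibration. Preprint, arXiv:2611.33561, 2026.

\bibitem{sn} R.~T. Stewart and M.~Nielsen. Another approach to consensus and maximally informed opinions with increasing evidence. \emph{Philosophy of Science}, 86:236--254, 2019.

\end{thebibliography}
\end{document}
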